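# On Heskes' uniqueness theorem for loopy belief propagation: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heskes (2004) showed that loopy belief propagation has a unique fixed point whenever there is an "allocation matrix" compatible with the graph and with the strengths of the potentials. We give a short proof of this theorem, for potentials on any number of nodes and with equality allowed in all conditions. The proof compares two fixed points directly and uses no free energy, duality or derivatives. Combined with Birkhoff's contraction theorem, it also shows that the same conditions guarantee convergence.

## 1 Introduction

Loopy belief propagation approximates the marginals of a graphical model by iterating local message updates (Pearl 1988). On a graph with several cycles these updates can have more than one fixed point. Theorem 8.1 of Heskes (2004) excludes this under a system of linear inequalities, which weighs the connectivity of the graph against the strength of the potentials.

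The original proof is variational. It identifies fixed points with extrema of the Bethe free energy, passes to a minimax problem, computes the Hessian of the dual, and estimates this Hessian with a correlation bound that requires a further optimization over all messages. To our knowledge no other proof has appeared. Later authors obtained different criteria by contraction arguments (Ihler, Fisher & Willsky 2005, Mooij & Kappen 2005, 2007) and through graph zeta functions (Watanabe & Fukumizu 2011). Mooij & Kappen (2005) asked how Heskes' conditions relate to theirs, and later compared the two numerically (Mooij & Kappen 2007).

Here we show that Heskes' theorem has an elementary contraction proof. The strategy of tracking distances between messages is that of Ihler et al. and of Mooij and Kappen. We add two observations: Heskes' strength cannot increase when a node is summed out, and the allocation matrix and its complement supply the weights that the contraction needs.

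## 2 Outline

Section 3 recalls the fixed-point equations and a standard distance between messages. Section 4 proves two lemmas about a single potential. The first reduces any potential to one on two nodes. The second says that a two-node potential of strength $\sigma$ shrinks distances by a factor $\sigma$. Section 5.1 adds up these local estimates over the graph, which completes the proof.

The only results quoted up to that point are Hölder's inequality, the inequality of arithmetic and geometric means and, for existence, Brouwer's theorem. The remaining sections discuss convergence and earlier work, and are not needed for the main result.

## 3 Loopy belief propagation

### 3.1 Fixed points

We use the setting and notation of Heskes (2004). There are finitely many nodes $\beta$, each carrying a variable $x_\beta$ with finitely many states. The model is $P(X)\propto\prod_\alpha\Psi_\alpha(X_\alpha)$, where each potential $\Psi_\alpha$ is a finite, strictly positive function of the nodes $\beta\subset\alpha$. Node $\beta$ belongs to $n_\beta$ potentials. We call a pair $(\alpha,\beta)$ with $\beta\subset\alpha$ a *link*.

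Each link carries two messages, which are probability vectors on the states of $x_\beta$. A *fixed point* is a family of messages with

$$
\mu_{\beta\to\alpha}(x_\beta)\propto\prod_{\alpha'\supset\beta,\ \alpha'\neq\alpha}\mu_{\alpha'\to\beta}(x_\beta), \tag{1}
$$

$$
\mu_{\alpha\to\beta}(x_\beta)\propto\sum_{X_{\alpha\setminus\beta}}\Psi_\alpha(X_\alpha)\prod_{\beta'\subset\alpha,\ \beta'\neq\beta}\mu_{\beta'\to\alpha}(x_{\beta'}). \tag{2}
$$

These are equations (5)–(8) of Heskes (2004) after elimination of the pseudomarginals, which are functions of the messages.

It is well known that a fixed point exists. Indeed, start from any probability vectors $\mu_{\beta\to\alpha}$, zeros allowed, and apply (2) and then (1). Both steps return strictly positive messages. This defines a continuous map of a product of simplices into itself, so Brouwer's theorem gives a fixed point. It also shows that the messages at every fixed point are strictly positive.

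### 3.2 The distance between messages

For positive functions $f,g$ on a finite set, Hilbert's projective distance is

$$
d(f,g)=\max_x\log\frac{f(x)}{g(x)}-\min_x\log\frac{f(x)}{g(x)} .
$$

It is unaffected by rescaling $f$ or $g$, and vanishes exactly when they are proportional. Because "maximum minus minimum" is subadditive, $d$ satisfies the triangle inequality as well as

$$
d(f_1f_2,\,g_1g_2)\le d(f_1,g_1)+d(f_2,g_2). \tag{3}
$$

## 4 The strength of a potential

For a positive function $\Psi$ of $n$ nodes, let $\omega(\Psi)$ be the smallest number $\omega$ such that

$$
\Psi(X)\,\Psi(\hat X)^{n-1}\le e^{\omega}\prod_{\beta=1}^n\Psi(\hat X_{\setminus\beta},x_\beta)\qquad\text{for all }X,\hat X. \tag{4}
$$

Here $(\hat X_{\setminus\beta},x_\beta)$ is $\hat X$ with its $\beta$-th entry replaced by that of $X$. The choice $X=\hat X$ shows that $\omega(\Psi)\ge0$. The strengths defined in equation (21) of Heskes (2004) are

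$$
\omega_\alpha=\omega(\Psi_\alpha)\qquad\text{and}\qquad\sigma_\alpha=1-e^{-\omega_\alpha}\in[0,1).
$$

### 4.1 Summing out a node

The first lemma uses Hölder's inequality in the same way as the inductive proof of the inequality of Loomis & Whitney (1949).

**Lemma 4.1** *Let $\Psi(Y,z)$ be a positive function of $m+1\ge2$ nodes, let $\mu(z)$ be positive, and put $\Phi(Y)=\sum_z\Psi(Y,z)\mu(z)$. Then $\omega(\Phi)\le\omega(\Psi)$.*

**Proof** Fix $Y$ and $\hat Y$, and write $Y^j=(\hat Y_{\setminus j},y_j)$ and $\omega=\omega(\Psi)$. For all $z$ and $\hat z$, inequality (4) gives

$$
\Psi(Y,z)\,\Psi(\hat Y,\hat z)^m\le e^\omega\,\Psi(\hat Y,z)\prod_{j=1}^m\Psi(Y^j,\hat z).
$$

Multiply by $\mu(z)$, sum over $z$, and take $m$-th roots:

$$
\Phi(Y)^{1/m}\,\Psi(\hat Y,\hat z)\le\big[e^\omega\Phi(\hat Y)\big]^{1/m}\prod_{j=1}^m\Psi(Y^j,\hat z)^{1/m}.
$$

Now multiply by $\mu(\hat z)$ and sum over $\hat z$, using Hölder's inequality on the right:

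$$
\Phi(Y)^{1/m}\,\Phi(\hat Y)\le\big[e^\omega\Phi(\hat Y)\big]^{1/m}\prod_{j=1}^m\Phi(Y^j)^{1/m}.
$$

Raising this to the power $m$ and dividing by $\Phi(\hat Y)$ gives (4) for $\Phi$. ∎

### 4.2 Potentials on two nodes

For a function $K(x,y)$ of two nodes, write $Kf(x)=\sum_yK(x,y)f(y)$. The second lemma is a familiar weak form of the theorem of Birkhoff (1957). We prove it by Doeblin's minorization argument.

**Lemma 4.2** *Let $K$, $f$ and $g$ be positive, let $\omega(K)\le\omega$, and put $\sigma=1-e^{-\omega}$. Then*

$$
d(Kf,Kg)\le\sigma\,d(f,g),
$$

*and the inequality is strict if its left side is positive.*

**Proof** Rescale $f$ so that $r=f/g$ has minimum $1$. Then $d(f,g)=\log\max r$. The ratio $R=Kf/Kg$ is an average of $r$ with positive weights:

$$
R(x)=\sum_yp_x(y)\,r(y),\qquad p_x(y)=\frac{K(x,y)g(y)}{Kg(x)} .
$$

Let $R$ be largest at $x$ and smallest at $\hat x$. By (4), $K(x,y)K(\hat x,\hat y)\le e^\omega K(x,\hat y)K(\hat x,y)$. Multiplying by $g(y)g(\hat y)$ and summing over $\hat y$ gives $p_{\hat x}(y)\ge(1-\sigma)p_x(y)$. Since $r-1\ge0$, it follows that $R(\hat x)-1\ge(1-\sigma)(R(x)-1)$. By the inequality of arithmetic and geometric means,

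$$
R(\hat x)\ge\sigma+(1-\sigma)R(x)\ge R(x)^{1-\sigma}.
$$

Therefore

$$
d(Kf,Kg)=\log\frac{R(x)}{R(\hat x)}\le\sigma\log R(x)\le\sigma\log\max r .
$$

If the left side is positive, then $\sigma>0$ and $r$ is not constant. In that case $R(x)<\max r$, so the last inequality is strict. ∎

## 5 Conditions for uniqueness

### 5.1 Main result

**Theorem 5.1** (Heskes 2004, Theorem 8.1) *Suppose that numbers $A_{\alpha\beta}$, one for each link, satisfy*

$$
\begin{aligned}
&1.\quad A_{\alpha\beta}\ge0&&\text{for every link }(\alpha,\beta),\\
&2.\quad(1-\sigma_\alpha)\max_{\beta\subset\alpha}A_{\alpha\beta}+\sigma_\alpha\sum_{\beta\subset\alpha}A_{\alpha\beta}\le1&&\text{for every potential }\alpha,\\
&3.\quad\sum_{\alpha\supset\beta}A_{\alpha\beta}\ge n_\beta-1&&\text{for every node }\beta.
\end{aligned}\tag{5}
$$

*Then loopy belief propagation has exactly one fixed point.*

**Proof** Existence was shown in Section 3.1. On vectors indexed by links, define two matrices by

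$$
(Mv)_{\alpha\beta}=\sum_{\alpha'\supset\beta,\ \alpha'\ne\alpha}v_{\alpha'\beta},\qquad
(Su)_{\alpha\beta}=\sigma_\alpha\sum_{\beta'\subset\alpha,\ \beta'\ne\beta}u_{\alpha\beta'} .
$$

Both are symmetric and have non-negative entries. Inequalities between vectors are meant entrywise. Given two fixed points $\mu$ and $\nu$, put

$$
u_{\alpha\beta}=d(\mu_{\beta\to\alpha},\nu_{\beta\to\alpha}),\qquad v_{\alpha\beta}=d(\mu_{\alpha\to\beta},\nu_{\alpha\to\beta}).
$$

*Step 1: the vector $v$ satisfies*

$$
0\le v\le SMv,\qquad\text{with } v_{\alpha\beta}<(SMv)_{\alpha\beta}\text{ wherever }v_{\alpha\beta}>0. \tag{6}
$$

From (1) and (3) we have $u\le Mv$. Next, on the right side of (2), change the incoming messages from $\mu$ to $\nu$ one at a time. While the message from $\beta'$ is being changed, the others are held fixed. By repeated use of Lemma 4.1, summing out their nodes leaves a function $K(x_\beta,x_{\beta'})$ with $\omega(K)\le\omega_\alpha$. By Lemma 4.2, this change moves the outgoing message by at most $\sigma_\alpha u_{\alpha\beta'}$, and by strictly less if it moves it at all. The triangle inequality gives $v_{\alpha\beta}\le(Su)_{\alpha\beta}$, strictly if $v_{\alpha\beta}>0$. Together with $Su\le SMv$ this proves (6).

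*Step 2: the only solution of (6) is $v=0$.*

Regard $A$ as a vector indexed by links, and let $B=\mathbf 1-A$. Condition 2 gives $A_{\alpha\beta}+\sigma_\alpha\sum_{\beta'\ne\beta}A_{\alpha\beta'}\le1$, and condition 3 gives $\sum_{\alpha\supset\beta}B_{\alpha\beta}\le1$. In other words,

$$
SA\le B\qquad\text{and}\qquad MB\le A. \tag{7}
$$

Since $A\ge0$, we also have $0\le B\le\mathbf 1$. By symmetry of $S$ and $M$,

$$
A^{\top}SMv=(MSA)^{\top}v\le(MB)^{\top}v\le A^{\top}v .
$$

In view of (6), this forces $A_{\alpha\beta}=0$, and thus $B_{\alpha\beta}=1$, wherever $v_{\alpha\beta}>0$. Hence $v\le cB$, where $c$ is the largest entry of $v$. Using (7) again,

$$
SMv\le c\,SMB\le c\,SA\le cB\le c\mathbf 1 .
$$

If $c>0$, this contradicts (6) at a link where $v_{\alpha\beta}=c$. So $v=0$.

Finally $u\le Mv=0$. All messages are normalized, so $\mu=\nu$. ∎

### 5.2 Convergence

A stronger conclusion follows if we replace Lemma 4.2 by the sharp theorem of Birkhoff (1957). In our notation, it states that for positive $K$, $f$ and $g$,

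$$
d(Kf,Kg)\le\tanh\!\big(\omega(K)/4\big)\,d(f,g). \tag{8}
$$

By *parallel* belief propagation we mean the iteration that applies (1) on all links and then (2) on all links.

**Theorem 5.2** *Suppose that (5) holds with the $\sigma_\alpha$ replaced by numbers $s_\alpha\in[0,1]$, where $s_\alpha>\tanh(\omega_\alpha/4)$ whenever $\omega_\alpha>0$. Then the fixed point is unique, and parallel belief propagation converges to it geometrically from any positive initial messages. In particular, this holds under the conditions of Theorem 5.1.*

**Proof** Define $S$ with $s_\alpha$ in place of $\sigma_\alpha$, and choose $\kappa\in(0,1)$ with $\tanh(\omega_\alpha/4)\le\kappa s_\alpha$ for all $\alpha$. Step 2 above applies unchanged. If $SM$ had an eigenvalue of modulus greater than $1$, the entrywise modulus of a corresponding eigenvector would be a nonzero solution of (6). So $SM$ has spectral radius at most $1$.

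Let $v^{(t)}$ list the distances between the potential-to-node messages after $t$ iterations and those of a given fixed point. The argument of Step 1, with (8) in place of Lemma 4.2, gives $v^{(t+1)}\le\kappa SMv^{(t)}$. Hence $v^{(t)}\le(\kappa SM)^tv^{(0)}$, which tends to zero geometrically. The messages themselves converge, because $|\log(f/g)|\le d(f,g)$ for normalized $f$ and $g$. Starting the iteration at a second fixed point shows uniqueness.

The choice $s_\alpha=\sigma_\alpha$ is allowed because, for $\omega>0$,

$$
\tanh(\omega/4)=\frac{1-e^{-\omega/2}}{1+e^{-\omega/2}}<1-e^{-\omega}.\qquad\blacksquare
$$

### 5.3 Comparison with other work

Sections 4 and 5.1 take the place of the Lagrangian, the dual, the Hessian computation and the correlation bound in Sections 3.3 and 5–8.1 of Heskes (2004). They also avoid two delicate points of that proof. It inserts an entrywise bound into a quadratic form whose arguments may have either sign, and it infers uniqueness from a Hessian that is only shown to be semidefinite. Here all compared quantities are non-negative, and the strictness in Lemma 4.2 covers equality in (5). We do not recover convexity of the dual, which is an intermediate claim of the original argument and not part of the theorem.

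The closest earlier argument is that of Mooij & Kappen (2005, equation (17) and Theorem 4.2; 2007). They bound the Jacobian of the update in a quotient norm equal to $d/2$ on each message. To two nodes of a potential, with variables $x$ and $y$, they assign the coefficient

$$
\max_{x\ne\hat x,\ y\ne\hat y,\ Z,\hat Z}\ \tanh\left(\frac14\log\frac{\Psi(x,y,Z)\,\Psi(\hat x,\hat y,\hat Z)}{\Psi(\hat x,y,Z)\,\Psi(x,\hat y,\hat Z)}\right), \tag{9}
$$

where $Z$ and $\hat Z$ are states of the remaining nodes. They prove convergence when $SM$, with these coefficients in place of $\sigma_\alpha$, has spectral radius below $1$. Ihler et al. (2005) obtained essentially the same criterion for pairwise potentials. Changing one argument at a time, as we do in Step 1, is also how Gautier & Tudisco (2019) extend Birkhoff's theorem to multilinear maps. Their explicit bound uses a cross ratio similar to (9).

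For pairwise potentials, (9) equals $\tanh(\omega_\alpha/4)$. The proof of Theorem 5.2 then shows that Heskes' conditions imply the spectral radius criterion. For larger potentials the implication fails, as the next example shows. Theorem 5.1 is therefore not a special case of that criterion.

### 5.4 Illustration

Let $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$. On $m+1$ binary nodes, define $\log\Psi(X)=h(k)$, where $k$ is the number of ones in $X$ and

$$
h(0)=0,\qquad h(k+1)-h(k)=-H_k/m\quad(k\ge0).
$$

Suppose that $\hat X$ has $k$ ones, and that $X$ arises from it by switching $p$ nodes on and $q\le k$ nodes off. The smallest $\omega$ for which (4) holds at this pair is

$$
h(k+p-q)-h(k)+\frac{pH_k-qH_{k-1}}m\;\le\;\frac{q(H_k-H_{k-1})}{m}\;\le\;\frac1m .
$$

The first inequality uses concavity of $h$, and the terms with a factor $q$ are absent if $k=0$. Thus $\sigma\le\omega(\Psi)\le1/m$.

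Place a copy of $\Psi$ on every vertex of the complete graph on $m+2$ vertices, with one node on every edge. Then $n_\beta=2$, and $A_{\alpha\beta}=1/2$ satisfies (5) because $(1+m\sigma)/2\le1$. So Theorems 5.1 and 5.2 apply for every $m$.

In (9), however, take $x=1$ and $\hat x=0$, with $(y,Z)$ all zeros and $(\hat y,\hat Z)$ all ones. This shows that each coefficient is at least $\tanh(H_m/(4m))$. Every row of the matrix of Mooij and Kappen contains $m$ such coefficients. Its spectral radius is therefore at least $m\tanh(H_m/(4m))$, which grows like $\frac14\log m$.

## 6 Discussion

Both ingredients of Heskes' theorem have a direct meaning for the messages. The strength $\sigma_\alpha$ bounds the influence of one incoming message on one outgoing message, however many nodes the potential has. The allocation conditions, originally a way of balancing entropy terms, are the two inequalities (7). They make $A$ a set of weights for a sum of distances and $\mathbf 1-A$ a set of weights for a maximum. Either may vanish on some links, but never both on the same link.

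Heskes (2004) asked whether uniqueness of the fixed point brings convergence with it, and reported simulations suggesting that in general it does not. Theorem 5.2 shows that it does whenever uniqueness is certified by his conditions.
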